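# Minimal fuzzy circular interval graphs containing prescribed circulants: an area formula

Claude

*Autonomous unpublished manuscript*

**Abstract** Oriolo and Stauffer showed that, cliques apart, the rank facets of the stable set polytope of a fuzzy circular interval graph are built around induced circulants. We ask which circulants can occur together in such a graph, and how many vertices it takes to hold them. Let $S$ be a finite non-empty set of pairs $(n,p)$ of positive integers with $n>2p$. Some fuzzy circular interval graph contains an induced $(n,p)$-circulant for every pair of $S$ if and only if $(p-1)n'\le p'n$ for all $(n,p),(n',p')\in S$. Our main result is that all vertex-minimal such graphs have the same number of vertices, namely twice the area of the convex hull of $S\cup\{(0,0),(0,1)\}$. The proof realizes the corners of a polygon as stable matchings in the sense of Gale and Shapley. If some pair has $p\ge3$, the result extends to connected quasi-line graphs. As an application, we determine which sets of integers occur as the right-hand sides of the rank facets of a fuzzy circular interval graph.

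**Keywords** Circulant graphs · Quasi-line graphs · Stable set polytope · Stable matchings · Lattice polygons

**Mathematics Subject Classification** 05C75 · 90C57

## Preliminary

Graphs are finite and simple, except for the auxiliary multigraph of Sect. 4. A graph *contains* $H$ if it has an induced subgraph isomorphic to $H$. We write $\alpha(G)$ for the stability number, $STAB(G)$ for the stable set polytope and $N(v)$ for the neighborhood of $v$.

The *$(n,p)$-circulant* has vertex set $\mathbb Z_n$, two distinct vertices being adjacent when their circular distance is at most $p-1$. For $p=1$ it is a stable set, and for $p=2$ it is a hole. A pair of integers $(n,p)$ is *proper* if $p\ge1$ and $n>2p$. For $u=(n,p)$ and $u'=(n',p')$ we put $\det(u,u')=np'-n'p$. The extreme points of a polygon are its *corners*. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

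## 1 Introduction

A graph is *quasi-line* if every neighborhood is a union of two cliques, and *claw-free* if no neighborhood contains a stable set of size three. The stable set polytope of a quasi-line graph is described by non-negativity, clique and clique family inequalities [7]. Its non-matching-like facets come from *fuzzy circular interval graphs*, whose definition is recalled in Sect. 2.

For these graphs Oriolo and Stauffer [19], building on Galluccio and Sassano [10], proved that the rank facets come from cliques and from *clique-circulants*, which are graphs grown around an induced circulant. Later work ties the non-rank facets to circulants as well [20].

One step of [19] has a curious feature. When a vertex is added to a clique-circulant without raising the stability number, the circulant at its core may have to be replaced by one with different parameters. In their example, a single vertex turns a $(5,2)$-clique-circulant into an $(8,3)$-clique-circulant. Different circulants thus live in one graph and share many of their vertices. Which ones can do so, and how many vertices can they share?

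When the ambient graph is itself a circulant, the first question was answered by Trotter.

**Theorem 1** [22] *For proper pairs, the $(n,p)$-circulant with $p\ge2$ contains the $(n',p')$-circulant if and only if $n'p\le np'$ and $n(p'-1)\le n'(p-1)$.*

These inequalities say that $(n',p')$ lies in the triangle with corners $(0,0)$, $(0,1)$ and $(n,p)$. Twice the area of this triangle is $n$, the order of the graph. We show that this is an instance of a general rule.

**Definition 1** Let $S$ be a finite non-empty set of proper pairs.

- A *host* of $S$ is a graph that contains the $(n,p)$-circulant for every $(n,p)\in S$. It is *minimal* if no proper induced subgraph is a host.
- $S$ is *compatible* if $(p-1)n'\le p'n$ for all $(n,p),(n',p')\in S$.
- $\Delta(S)$ is the convex hull of $S\cup\{(0,0),(0,1)\}$, and $a(S)$ is twice its area.

**Theorem 2** *Let $S$ be a finite non-empty set of proper pairs.*

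(i) *$S$ has a fuzzy circular interval host if and only if $S$ is compatible.*

(ii) *Every fuzzy circular interval graph that is a minimal host of $S$ has exactly $a(S)$ vertices. It is a circular interval graph, and it contains the circulant of a proper pair $(n,p)$ if and only if $(n,p)\in\Delta(S)$.*

So one may start from any fuzzy circular interval host and delete superfluous vertices in any order. The process always stops at $a(S)$ vertices.

If some pair of $S$ has $p\ge3$, the same holds for connected quasi-line hosts, and for connected claw-free hosts with $\alpha\ge4$ (Theorem 4). For example, a connected quasi-line graph that contains the $(11,3)$-circulant has no hole of length 12 or more. If it has a hole of length $m$ with $8\le m\le11$, then some $3m-11$ of its vertices, and no fewer, contain both graphs.

The restrictions are needed. A $(2p,p)$-circulant is a union of two cliques, so it can be hidden at the two ends of one fuzzy interval. As for $p=2$, holes of any lengths occur together in connected line graphs, and minimal hosts there need not have equal order. The line graph of a 5-cycle and a 6-cycle sharing one edge is a minimal host of $\{(5,2),(6,2)\}$ with 10 vertices. If the cycles share four edges, it is a minimal host with 7 vertices.

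The earlier work on circular structures that we know of concerns one substructure at a time. Hermelin, Mnich and van Leeuwen [14] test in polynomial time whether a long proper circular-arc graph contains a given connected graph. Bianchi, Nasini, Tolomei and Torres [2] characterize the circulant minors of a circular matrix by circuits of a digraph. The necessity in Theorem 2(i) is a comparison of winding ratios of the kind introduced by Tucker [23].

The closest relatives of Theorem 2(ii) are in the theory of dimers, that is, of perfect matchings of bipartite graphs on a torus. Every such graph has a Newton polygon. For the special graphs called *consistent* or *minimal*, the number of faces is twice the area of the polygon, every lattice polygon occurs [11,12], and a corner can be removed by deleting edges [12,15]. General graphs are simplified by local moves [8]. These results suggested the area formula, and the corner removal in Sect. 5 is modelled on [12,15]. They do not apply directly, because the torus graphs that arise here need not be consistent, and local moves do not correspond to taking induced subgraphs. Our proof of Theorem 2 is self-contained and uses stable matchings instead.

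In Sect. 2 we remove the fuzziness. In Sect. 3 we encode circulants as *patterns* and prove Theorem 2(i). Sect. 4 is the core of the paper. In Sect. 5 we prove Theorem 2(ii) and derive consequences for rank facets and for counting circulants.

## 2 Fuzzy circular interval graphs

The following classes are due to Chudnovsky and Seymour [3]. An *interval* of a circle is a closed arc with two distinct ends.

**Definition 2** A graph is a *circular interval graph* if its vertices can be placed at distinct points of a circle, and a set of intervals chosen, so that two vertices are adjacent exactly when some interval contains both.

**Definition 3** A graph $G$ is a *fuzzy circular interval graph* if there are a map $\Phi$ from $V(G)$ to a circle and a finite set of intervals, no one inside another and no two with a common end, such that for distinct vertices $u,v$:

(a) if $u,v$ are adjacent, then some interval contains $\Phi(u)$ and $\Phi(v)$;

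(b) if $u,v$ are not adjacent, then any interval containing $\Phi(u)$ and $\Phi(v)$ has these points as its two ends.

Both classes are closed under taking induced subgraphs. Circular interval graphs are fuzzy circular interval graphs, and these are quasi-line.

A *fibre* is a non-empty set $\Phi^{-1}(z)$. Vertices lying in no interval are isolated and can be moved to distinct points, so we assume that every fibre is a clique.

We will use the following property, which is part of the tightness of circulants [19, Lemma 8].

**Fact 1** *Let $(n,p)$ be proper with $p\ge2$, and let $v$ be a vertex of the $(n,p)$-circulant. If $N(v)$ is the union of two cliques, these are $\{v-p+1,\dots,v-1\}$ and $\{v+1,\dots,v+p-1\}$.*

Indeed, $v-i$ and $v+j$ are non-adjacent when $i+j\in\{p,p+1\}$. So the complement of the graph on $N(v)$ is connected and bipartite, with these two sides.

**Lemma 1** *An induced circulant with proper parameters meets each fibre at most once.*

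*Proof* This is clear for $p=1$, so let $p\ge2$. Among the pairs of vertices of the circulant that share a fibre, choose $i,i+d$ at the largest circular distance $d$. Then $1\le d\le p-1$.

Each of $i+p$ and $i+d-p$ is adjacent to exactly one of $i$ and $i+d$. By (a) and (b), each of them lies at the other end of an interval ending at $\Phi(i)$. There is only one such interval, so they share a fibre. Their circular distance is $\min(2p-d,\ n-2p+d)>d$, a contradiction. □

**Lemma 2** *Every fuzzy circular interval graph $G$ has an induced circular interval subgraph $G'$ with positive vertex weights and the following property. For each proper $(n,p)$, the number of vertex sets inducing an $(n,p)$-circulant in $G$ equals the total weight of such sets in $G'$, where the weight of a set is the product of its vertex weights. In particular, $G$ and $G'$ are hosts of the same sets.*

*Proof* Call two fibres $A,B$ *mixed* if the number $e$ of edges between them satisfies $0<e<|A||B|$. They then lie at the two ends of an interval, so each fibre is in at most one mixed pair.

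Up to exchanging $A$ and $B$, some $b\in B$ has a neighbor $a$ and a non-neighbor $a'$ in $A$. Keep these three vertices, giving $b$, $a$, $a'$ the weights $|B|$, $e/|B|$ and $|A|-e/|B|$. From every fibre that is in no mixed pair keep one vertex, with the size of the fibre as its weight. This defines $G'$.

Consider a set that meets each fibre at most once. The graph it induces is determined by the fibres it meets and, for each mixed pair that it meets twice, by whether its two vertices there are adjacent. For any such data, the number of sets in $G$ equals the total weight of the sets in $G'$. Lemma 1 now gives the counting statement.

To represent $G'$ as a circular interval graph, we modify each interval $I$ whose two end fibres are not completely joined. If they are mixed, move $a'$ slightly out of $I$, and add an interval that runs from $a'$ along $I$ and stops just before $b$. If there is no edge between them, replace $I$ by two slightly shorter intervals, each missing one end of $I$. Any other interval through an end of $I$ has that point in its interior, so no other adjacency is affected. □

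## 3 An encoding of circulants: patterns

A *model* of order $N$ is a non-decreasing map $f:\mathbb Z\to\mathbb Z$ with $f(i+N)=f(i)+N$ and $i\le f(i)<i+N$. Its graph $G(f)$ has vertex set $\mathbb Z_N$, and its edges join each $i$ to $i+1,\dots,f(i)$.

The graphs $G(f)$ are exactly the circular interval graphs. In one direction, take the arcs from $i$ to $f(i)$, for $f(i)>i$, as intervals. In the other, number the vertices clockwise and let $f(i)$ be the last vertex that can be reached clockwise from $i$ within one interval, with $f(i)=i$ if there is none.

Fix a model $f$. We identify a vertex set $X$ with the corresponding $N$-periodic subset of $\mathbb Z$. We write $|X|$ for the number of its residues, while $\#$ counts integers. Put
$$\kappa_X(j)=\#\{x\in X:\ x\le j\le f(x)\}.$$

**Definition 4** A set $X$ is a *pattern of type $(n,p)$* if $|X|=n$, $\kappa_X(j)\in\{p-1,p\}$ for all $j$, and $\kappa_X(j)=p$ for all $j\in X$. The polygon $P(f)$ is the convex hull of the types of all patterns.

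A non-empty set has at most one type. The empty set counts as two patterns, of types $(0,0)$ and $(0,1)$. These two points are adjacent corners of $P(f)$. A single vertex has type $(1,1)$, so $P(f)$ has positive area.

**Lemma 3** *Let $X=\{\dots<x_0<x_1<\dots\}$, with $|X|=n\ge1$.*

(i) *$X$ is a pattern of type $(n,p)$ if and only if*
$$x_{k+p-1}\le f(x_k)<x_{k+p}\quad\text{for all }k.\tag{1}$$
*In that case, for $x_{k-1}<j<x_k$,*
$$\kappa_X(j)=p-[f(x_{k-p})<j].\tag{2}$$

(ii) *If $(n,p)$ is proper, then $X$ is a pattern of type $(n,p)$ if and only if it induces an $(n,p)$-circulant.*

*Proof* (i) Since $f$ is monotone, $\kappa_X(x_k)=p$ means that $f(x_{k-p})<x_k\le f(x_{k-p+1})$. Requiring this for all $k$ is (1).

Assume (1) and let $x_{k-1}<j<x_k$. Then $\kappa_X(j)$ counts $x_{k-p+1},\dots,x_{k-1}$. It counts $x_{k-p}$ exactly when $j\le f(x_{k-p})$, and it counts nothing else. This proves (2) and shows that $X$ is a pattern.

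(ii) Condition (1) clearly gives a circulant, and the converse is clear for $p=1$. Let $X$ induce an $(n,p)$-circulant with $p\ge2$, and let $x\in X$. The sets $\{y\in X:x<y\le f(x)\}$ and $\{y\in X:y<x\le f(y)\}$ give two cliques whose union is the neighborhood of $x$ in the circulant. The integers in the first set have distinct residues, so there are $p-1$ of them by Fact 1. This is (1). □

The next lemma uses the rounding argument for circular ones matrices [1]. Its first assertion is also a case of a theorem of Ibeas Martín on dimers (see [17, Sect. 3.3]).

**Lemma 4** *Let $X_t$ be patterns of types $u_t$, and suppose that the convex combination $u=\sum_t\mu_tu_t$ is a lattice point. Then there is a pattern of type $u$. If $v$ is a vertex with $\sum_{t:\,v\in X_t}\mu_t<1$, the pattern can be chosen to avoid $v$.*

*Proof* Let $g(j)=\max\{i:f(i)<j\}$. Describe a set $X$ by a function $H:\mathbb Z\to\mathbb Z$ with $H(j)-H(j-1)=[j\in X]$. Then $\kappa_X(j)=H(j)-H(g(j))$. So the patterns of type $(n,p)$ correspond, up to an additive constant, to the integer solutions of
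$$H(j+N)=H(j)+n,\qquad H(j-1)\le H(j)\le H(g(j))+p\le H(j-1)+1.\tag{3}$$

Let $H_t$ describe $X_t$, normalized by $H_t(v-1)=0$, where $v$ is arbitrary for the first assertion. Then $H=\sum_t\mu_tH_t$ satisfies (3) with $(n,p)=u$. Since $u$ is integral, $\lfloor H\rfloor$ satisfies (3) too. Under the hypothesis on $v$ we have $\lfloor H(v)\rfloor=0=\lfloor H(v-1)\rfloor$. □

*Proof of Theorem 2(i). Necessity.* By Lemmas 2 and 3, we may assume that one model has patterns $X,X'$ of types $(n,p),(n',p')$. Index them so that $x_0\le x'_0$. Iterating (1) gives
$$x_{t(p-1)}\le f^t(x_0)\le f^t(x'_0)\le x'_{tp'}.$$
Dividing by $t$ and letting $t\to\infty$ gives $(p-1)N/n\le p'N/n'$.

*Sufficiency.* Write $\min_{(n,p)\in S}p/n$ as $q/m$, where $m\ge n$ for all $(n,p)\in S$. Then $1\le q<m$. By compatibility, $S$ lies in the parallelogram with corners $(0,0)$, $(m,q)$, $(m,q+1)$, $(0,1)$.

Take the model of order $2m$ with $f(i)=i+2q-1$ for even $i$ and $f(i)=i+2q$ for odd $i$. By (1), the even integers form a pattern of type $(m,q)$, and the odd integers form one of type $(m,q+1)$. By Lemmas 4 and 3, $G(f)$ is a host of $S$. □

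## 4 The key to the area formula: stable matchings

Throughout this section we fix a model $f$ of order $N$ and write $P=P(f)$. Our aim is the following statement.

**Theorem 3** *Let $u_0=(0,0),u_1,\dots,u_r,u_{r+1}=(0,1)$ be the corners of $P$ in counterclockwise order. There are patterns $X_t$ of types $u_t$ such that:*

(i) *$|X_1\cup\dots\cup X_r|$ is twice the area of $P$;*

(ii) *for $1\le t\le r$, some vertex belongs to $X_t$ and to no other $X_s$.*

### 4.1 Patterns as perfect matchings

Let $B(f)$ be the bipartite multigraph with black vertices $b_i$ and white vertices $w_i$, for $i\in\mathbb Z_N$, and with three edges at each $b_i$:

- the *backward* edge $b_iw_{i-1}$;
- the *long* edge $b_iw_{f(i)}$;
- the *forward* edge $b_iw_i$.

**Lemma 5** *Patterns correspond bijectively to the perfect matchings of $B(f)$. In the matching of a pattern $X$ of type $(n,p)$, the vertex $b_j$ uses its long edge if $j\in X$, its forward edge if $\kappa_X(j)=p-1$, and its backward edge otherwise.*

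*Proof* Choose one edge at each black vertex. Let $X$ be the set of indices choosing the long edge, and let $\varphi_j=[b_j\text{ chooses its forward edge}]$. Put $e_j=\#\{x\in X:f(x)=j\}$. Then $\kappa_X(j+1)-\kappa_X(j)=[j+1\in X]-e_j$. So the number of chosen edges at $w_j$ is
$$\varphi_j+e_j+\bigl(1-\varphi_{j+1}-[j+1\in X]\bigr)=1+\bigl(\kappa_X(j)+\varphi_j\bigr)-\bigl(\kappa_X(j+1)+\varphi_{j+1}\bigr).$$
The choice is therefore a perfect matching exactly when $\kappa_X(j)+\varphi_j$ is a constant $p$. Since $\varphi$ is 0/1-valued and vanishes on $X$, the lemma follows. □

We may thus speak of the type of a perfect matching. The type is a linear function of the incidence vector, because $n$ is the number of long edges and $p=\kappa_X(0)+\varphi_0$.

We now let each vertex rank its edges, from best to worst:

- $b_i$ ranks its backward edge first, its long edge second and its forward edge last;
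- $w_j$ ranks its forward edge first, then the long edges of the integers $i$ with $f(i)=j$ in increasing order of $i$, and its backward edge last.

These rankings are chosen to make the next lemma true. Here and below, "prefers" means strictly prefers.

**Lemma 6** *Let $X$ be a pattern of type $(n,p)$ with matching $M$, and let $\ell_i$ be the long edge of $b_i$. For every $i$,*
$$\kappa_X(i)=p-[\,b_i\text{ prefers }\ell_i\text{ to its edge in }M\,],\tag{4}$$
$$\#\{x\in X:i\le x\le f(i)\}=p-[\,w_{f(i)}\text{ prefers its edge in }M\text{ to }\ell_i\,].\tag{5}$$

*Proof* Equation (4) says that $\kappa_X(i)=p-\varphi_i$.

For (5), let $j=f(i)$. By monotonicity, $\kappa_X(j)$ counts the elements $x\in X$ with $i\le x\le j$, together with those that have $x<i$ and $f(x)=j$. So the left side of (5) equals
$$p-\varphi_j-\#\{x\in X:x<i,\ f(x)=j\}.$$
The two subtracted terms count the edges of $M$ that $w_j$ ranks above $\ell_i$. □

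### 4.2 Every corner is stable

An edge *blocks* a perfect matching $M$ if both its ends prefer it to their edges in $M$. A perfect matching is *stable* if no edge blocks it [9]. For stable $M,M'$ we write $M\preceq M'$ if no black vertex prefers $M'$ to $M$.

The backward edges form the least stable matching, and it has type $(0,0)$. The forward edges form the greatest, and it has type $(0,1)$.

The next lemma is Conway's lattice property (see [13]). We recall the short proof.

**Lemma 7** *Let $M,M'$ be stable. If $M\preceq M'$, no white vertex prefers $M$ to $M'$. In general, the edges that the black vertices like best in $M\cup M'$ form a stable matching $M\wedge M'$, and the edges they like least form a stable matching $M\vee M'$.*

*Proof* Suppose that a black vertex on a cycle of $M\triangle M'$ prefers $M$. Its partner in $M$ prefers $M'$, since $M'$ is stable. The next black vertex then prefers $M$, since $M$ is stable, and so on. Thus on each cycle all black vertices prefer one matching and all white vertices prefer the other. This gives the first assertion and shows that $M\wedge M'$ and $M\vee M'$ are perfect matchings.

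An edge blocking $M\wedge M'$ would block whichever of $M,M'$ supplies the edge at its white end. The same argument, with the colors exchanged, applies to $M\vee M'$. □

**Lemma 8** *Every corner of $P$ is the type of a stable matching.*

*Proof* Let $u=(n,p)$ be a corner. We may assume that $n\ge1$. Suppose that every matching of type $u$ is blocked, and take one, $M$, with pattern $X$.

Backward and forward edges are ranked last by one of their ends. So a blocking edge is some $\ell_i$, say with $x_{k-1}<i<x_k$. By (4) and (2) we have $f(x_{k-p})<i$. By (5) we have $x_{k+p-1}\le f(i)$. Since $i\le x_k-1$, it follows that
$$x_{k-1}<x_k-1,\qquad f(x_{k-p})<x_k-1,\qquad x_{k+p-1}\le f(x_k-1).$$
Hence decreasing $x_k$ and all its translates by 1 preserves (1), and gives another pattern of type $u$. Moreover, by (2), $M$ contains the forward edge of $b_{x_k-1}$.

This step can be repeated forever. Some term of the sequence is then decreased infinitely often, and it passes through all residues modulo $N$. So for each $j\in\mathbb Z_N$ some matching of type $u$ contains the forward edge of $b_j$.

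Superimpose these $N$ matchings and remove one copy of each forward edge. What remains is an $(N-1)$-regular bipartite multigraph, which splits into $N-1$ perfect matchings by Kőnig's theorem. By linearity of the type, $u$ is the average of $(0,1)$ and $N-1$ further points of $P$. This is impossible for a corner other than $(0,1)$. □

### 4.3 Determinants count vertices

**Lemma 9** *Let $M\preceq M'\preceq M''$ be stable matchings, with patterns $X,X',X''$ and types $u,u',u''$. Then $X\cap X''\subseteq X'$, and*
$$\det(u,u')=|X\setminus X'|,\tag{6}$$
$$\det(u'-u,\ u''-u)=|X'\setminus(X\cup X'')|.\tag{7}$$

*Proof* Along the chain each black vertex moves down its ranking, which gives the inclusion.

Let $u=(n,p)$ and $u'=(n',p')$. We count in two ways the pairs $(x,x')\in X\times X'$ with $x\le x'\le f(x)$, up to simultaneous translation by $N$.

Fix $x'\in X'$. The vertex $b_{x'}$ uses its long edge in $M'$, and it does not prefer this edge to its edge in $M$. By (4), $x'$ is in exactly $p$ pairs. The total is $n'p$.

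Fix $x\in X$. The vertex $w_{f(x)}$ uses $\ell_x$ in $M$. By Lemma 7 it prefers its edge in $M'$, unless that edge is $\ell_x$ too. By (5) applied to $X'$, the element $x$ is in exactly $p'-[x\notin X']$ pairs. The total is $np'-|X\setminus X'|$. This proves (6).

The left side of (7) equals $\det(u,u')+\det(u',u'')-\det(u,u'')$. By (6) this is $|X\setminus X'|+|X'\setminus X''|-|X\setminus X''|$. Given the inclusion, a vertex contributes 1 to this sum if it lies in $X'$ only, and 0 otherwise. □

When $X'$ is a circulant with proper parameters, (4) and (5) show that each vertex of $X\setminus X'$ has exactly $2p'-2$ neighbors in $X'$. These are vertices of type A in the terminology of [19], the type responsible there for the change of parameters.

**Lemma 10** *A stable matching whose type is a corner of $P$ is comparable with every stable matching.*

*Proof* Let $M$ be such a matching, with pattern $X$ and type $u=(n,p)$. If $n=0$, then $M$ is least or greatest. So let $n\ge1$, and suppose that $M$ is incomparable with a stable matching $M'$.

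Let $X^-,u^-$ be the pattern and type of $M\wedge M'$, and let $X^+,u^+$ be those of $M\vee M'$. Both matchings differ from $M$. A non-empty pattern determines its matching, so $X^-\ne X\ne X^+$.

Every edge of $M$ lies in $M\wedge M'$ or in $M\vee M'$, so $X\subseteq X^-\cup X^+$. By (7), the points $u^-,u,u^+$ are collinear.

The affine function $h(n',p')=2(np'-n'p)+n'-n$ vanishes at $u$. By (6),
$$h(u^+)=2|X\setminus X^+|+|X^+|-|X|=|X\triangle X^+|>0,$$
$$h(u^-)=-2|X^-\setminus X|+|X^-|-|X|=-|X\triangle X^-|<0.$$
So $u$ lies strictly between two points of $P$, a contradiction. □

*Proof of Theorem 3* By Lemma 8, choose a stable matching for each corner. By Lemma 10 these matchings form a chain, which starts at type $(0,0)$ and ends at type $(0,1)$.

No three corners are collinear, so by (7) any three of them, taken in the order of the chain, are positively oriented. The order of the chain is therefore the counterclockwise order. Let $X_0,\dots,X_{r+1}$ be the corresponding patterns, where $X_0=X_{r+1}=\emptyset$.

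By the inclusion in Lemma 9, the indices $t$ for which $X_t$ contains a given vertex are consecutive. So each vertex of the union lies in exactly one set $X_t\setminus X_{t+1}$. By (6),
$$|X_1\cup\dots\cup X_r|=\sum_{t=1}^r|X_t\setminus X_{t+1}|=\sum_{t=1}^r\det(u_t,u_{t+1}),$$
and the last sum is twice the area of $P$. This proves (i).

For $1\le t\le r$, the set $X_t\setminus(X_{t-1}\cup X_{t+1})$ is non-empty by (7). By consecutiveness, its vertices lie in no other $X_s$. This proves (ii). □

## 5 Minimal hosts and the rank facets of fuzzy circular interval graphs

We can now prove the main result.

*Proof of Theorem 2(ii)* Let the fuzzy circular interval graph $G$ be a minimal host of $S$. By Lemma 2 and minimality, $G=G(f)$ for some model $f$. By Lemma 3, $\Delta(S)\subseteq P(f)$. Take corners $u_t$ and patterns $X_t$ as in Theorem 3, and write each pair of $S$ as a convex combination of the $u_t$.

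If a vertex $v$ lay in no $X_t$, then $G-v$ would be a host by Lemmas 4 and 3. So the $X_t$ cover $V(G)$, and $|V(G)|$ is twice the area of $P(f)$.

Suppose that some corner $u_t$ is not in $\Delta(S)$. Then $1\le t\le r$, and some vertex $v$ belongs to $X_t$ only. Each pair of $S$ differs from $u_t$, so its convex combination puts weight less than 1 on $u_t$. By Lemmas 4 and 3, $G-v$ is again a host, a contradiction.

Hence $P(f)=\Delta(S)$ and $|V(G)|=a(S)$. By Lemmas 3 and 4, the proper pairs whose circulants occur in $G$ are exactly those in $P(f)$. □

Theorem 2 also classifies the possible lists of circulants.

**Corollary 1** *A finite non-empty set $S$ of proper pairs is the set of all proper pairs whose circulants occur in some one fuzzy circular interval graph if and only if $S$ is compatible and contains every proper pair of $\Delta(S)$.*

*Proof* For necessity, apply Theorem 2 to a minimal host of $S$ inside the graph. For sufficiency, take any fuzzy circular interval minimal host of $S$. □

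To pass to larger classes we need the following consequence of the structure theory of claw-free graphs. It is proved in Appendix A.

**Lemma 11** *Let $G$ be a connected claw-free graph that is quasi-line or has $\alpha(G)\ge4$. If $G$ contains an $(n,p)$-circulant with $p\ge3$ and $n>2p$, then $G$ is a fuzzy circular interval graph.*

**Theorem 4** *Let $S$ be a finite set of proper pairs, at least one of which has $p\ge3$.*

(i) *$S$ has a connected quasi-line host if and only if it is compatible. The least order of such a host is $a(S)$.*

(ii) *Let $G$ be a connected claw-free host of $S$ that is quasi-line or has $\alpha(G)\ge4$. Then $S$ is compatible, and every minimal host induced in $G$ has exactly $a(S)$ vertices.*

*Proof* Combine Lemma 11 with Theorem 2. It only remains to check that a circular interval host $G(f)$ is connected. It has a pattern with $p\ge2$. For $x_k\le i<x_{k+1}$, condition (1) gives $f(i)\ge f(x_k)\ge x_{k+1}\ge i+1$, so consecutive vertices are adjacent. □

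We return to the stable set polytope. Let $R(G)$ be the set of integers $k\ge2$ such that $\sum_{v\in Q}x_v\le k$ is a facet of $STAB(G)$ for some $Q\subseteq V(G)$.

An *$(n,p)$-clique-circulant*, for $n\ge2p\ge4$, is a quasi-line graph partitioned into $n$ cyclically ordered non-empty cliques, such that any $p$ consecutive cliques form a clique and some transversal induces the $(n,p)$-circulant. For a fuzzy circular interval graph $G$, the following facts are proved in [19, Lemma 4 and Theorems 5 and 8].

(F1) If $k\in R(G)$, then $G$ contains a $(kp+1,p)$-circulant with $p\ge2$.

(F2) Adding to an induced clique-circulant a vertex that does not raise its stability number gives a clique-circulant.

(F3) Let $Q$ induce an $(n,p)$-clique-circulant, whose stability number is $k=\lfloor n/p\rfloor$. If $p\nmid n$ and $Q$ is maximal with this stability number, then $\sum_{v\in Q}x_v\le k$ is a facet.

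**Corollary 2** *The non-empty sets $R(G)$, for $G$ a fuzzy circular interval graph, are exactly the sets $\{k,k+1,\dots,k'\}$ with $2\le k\le k'\le2k$.*

*Proof* We first check the converse of (F1). Let $k,p\ge2$, and extend a $(kp+1,p)$-circulant to a maximal set $Q$ of stability number $k$. By (F2), $Q$ induces an $(n',p')$-clique-circulant. If $p'$ divided $n'$, then $k$ cliques would cover $Q$. This is impossible, as the circulant has $kp+1$ vertices and clique number $p$. So $k\in R(G)$ by (F3).

Let $k=\min R(G)$ and $k'=\max R(G)$. Let $S=\{(kp+1,p),(k'p'+1,p')\}$ consist of pairs given by (F1). Compatibility gives $(p-1)(k'p'+1)\le p'(kp+1)$. Hence
$$k'<\frac{kp+1}{p-1}\le2k+1.$$

Put $q=\min(p,p')$. Scaling the two pairs towards $(0,0)$ shows that $\Delta(S)$ contains $(kq+q/p,\,q)$ and $(k'q+q/p',\,q)$. It therefore contains $(lq+1,q)$ whenever $k<l<k'$. By Theorem 2, $G$ contains the corresponding circulant, so $l\in R(G)$.

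Conversely, let $2\le k\le k'\le2k$. The set $S=\{(2k+1,2),(2k'+1,2)\}$ is compatible. The lattice points of $\Delta(S)$ with $p\ge2$ are the pairs $(n,2)$ with $2k+1\le n\le2k'+1$. So a fuzzy circular interval minimal host $G$ of $S$ has $R(G)=\{k,\dots,k'\}$. □

Finally, Lemma 5 allows known results on dimers to be applied to circulants. Consider a bipartite graph on a torus, with positive edge weights. The *height* of a perfect matching is the homology class of its difference from a fixed one. We use two results.

- The total weights of the matchings of each height are, up to sign, the coefficients of the Kasteleyn determinant, a Laurent polynomial in two variables [16, Proposition 3.1].
- Along any lattice line, these total weights are the coefficients of a polynomial that is zero or has only real roots (Kornev [17]; Pylyavskyy [21, Theorem 1.1]).

**Corollary 3** *Let $G$ be a fuzzy circular interval graph. For proper $(n,p)$, let $c(n,p)$ be the number of vertex sets of $G$ that induce an $(n,p)$-circulant. All these numbers can be computed in polynomial time. For each $k\ge2$, the polynomial $\sum_{p\ge1}c(kp+1,p)z^p$ is zero or has only real roots.*

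*Proof* A representation of $G$ can be found in polynomial time [18]. Lemma 2 then gives a weighted model $f$. Give the long edge of $b_i$ the weight of vertex $i$, and give all other edges weight 1. By Lemmas 2, 3 and 5, $c(n,p)$ is the total weight of the matchings of type $(n,p)$.

For each $l\in\mathbb Z$, draw $b_i$ at $(l,\,i/N)$ and $w_i$ at $(l,\,(i+\frac12)/N)$. Draw the forward and backward edges inside each column, and the long edges as segments from column $l$ to column $l+1$. Since $f$ is monotone, no edges cross. So $B(f)$ embeds in $\mathbb R^2/\mathbb Z^2$.

Direct the edges from black to white. The edge vectors of a matching of type $(n,p)$ add up to
$$\Bigl(n,\ \tfrac1N\textstyle\sum_{j=1}^N(\kappa_X(j)+\varphi_j)-\tfrac12\Bigr)=\bigl(n,\ p-\tfrac12\bigr).$$
Hence type and height agree up to a translation. Every type on the line $n=kp+1$ is proper, and both statements follow from the quoted results. □

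In particular, one can test in polynomial time whether a fuzzy circular interval graph is a host of $S$. By Theorem 2, greedy deletion then finds a smallest induced host.

## A Proof of Lemma 11

For our purposes a *strip* is a graph with one or two distinguished non-empty cliques, called its *ends*, such that:

- if $v$ lies in an end $A$, then its neighbors outside $A$ form a clique;
- if $v$ lies in two ends, then it has no neighbor outside their union.

A *composition of strips* is obtained from disjoint strips by partitioning their ends into classes and turning the union of each class into a clique, called a *hub*. We need only the following weak form of the structure theorems of Chudnovsky and Seymour.

**Theorem 5** [3,5,6] *A connected claw-free graph that is quasi-line or has stability number at least 4 is a fuzzy circular interval graph or a composition of strips.*

A non-empty clique $K$ is *simplicial* if $N(v)\setminus K$ is a clique for every $v\in K$ [4]. Every hub $K$ is simplicial. Indeed, if $v\in K$ lies in just one end, the first condition on strips applies. If it lies in two, then $N(v)\setminus K$ is contained in the hub of the other end.

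It therefore suffices to prove that a connected claw-free graph $G$ with a simplicial clique $K$ contains no $(n,p)$-circulant $W$ with $p\ge3$ and $n>2p$. Take a counterexample with as few vertices as possible.

Suppose first that $K$ misses $W$. We argue as in [4]. Let $G'$ be the component of $G-K$ that contains $W$, and let $v\in K$ have a neighbor in $G'$. Then $K'=N(v)\setminus K$ is a clique of $G'$. If some $u\in K'$ had two non-adjacent neighbors in $G'-K'$, these would form with $v$ a claw centered at $u$. So $K'$ is simplicial in $G'$, and $G'$ is a smaller counterexample.

Hence $K_0=K\cap V(W)$ is non-empty, and it is a simplicial clique of $W$. By Fact 1, for every $v\in K_0$ the set $K_0$ is either $\{v,\dots,v+p-1\}$ or $\{v-p+1,\dots,v\}$. By symmetry, assume that $K_0=\{0,\dots,p-1\}$. Since $p\ge3$, the vertex $1\in K_0$ has neighbors in $K_0$ on both sides, a contradiction. □
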